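\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
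\DeclareMathOperator{\Sync}{Sync}

\title{Near-field Ptychography with One Random Mask:\\ Fast Recovery and the Role of Defocus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Near-Field Ptychography (NFP), a speckle pattern illuminates an entire sample, and a defocused intensity image is recorded for each of a few translations of the pattern. The detection optics may transmit only a fraction $1/R$ of the sample's frequencies. The recovery guarantee of Iwen, Perlmutter, and Roach for NFP uses a designed local mask, a designed Point Spread Function (PSF), and one shift for each of the sample's $d$ pixels. They left the case of globally supported masks open.

In this paper, we treat one known complex Gaussian mask and the defocused low-pass PSF, in the one-dimensional cyclic model with integer $R$. Suppose that the defocus blur is $\delta\geq CR$ pixels wide, and that $K\geq CR\log^2d$ shifts are used, spaced at least $K+40\delta$ pixels apart. We prove that, with high probability, an algorithm running in time nearly linear in the size of the data then recovers every bounded sample whose local energy is bounded below. The constant $C$ depends only on these two bounds. The number of shifts is optimal up to a factor of order $\log^2d$, and the worst-case noise amplification, of order $d/\delta$, is optimal. We also prove that defocus cannot be dispensed with. In focus, no mask determines all of $\C^d$ from $d/2-1$ or fewer shifts, and with high probability a Gaussian mask confuses two uniformly nonvanishing samples even with $cd/\log^2d$ shifts.
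\end{abstract}

\section{Introduction}

Optical and x-ray detectors record intensities, so a coherent imaging system must reconstruct its sample $\x\in\C^d$ without measuring any phases. Ptychography supplies the missing information by translating a mask across the sample. In Near-Field Ptychography (NFP) \cite{stockmar} the mask is a speckle pattern covering the whole field of view, and the detector sits a short propagation distance away. Near-field Fourier ptychography \cite{zhang} adds a low-resolution lens and uses the speckle to recover details which the lens cannot transmit.

Following \cite{IPR}, we model both experiments by the measurements
\begin{equation}\label{eq:model}
Y_{k,\ell}=\big|(\p*(S_k\m\circ\x))_\ell\big|^2+N_{k,\ell},\qquad (k,\ell)\in\K\times[d]_0.
\end{equation}
Here $[d]_0=\{0,\dots,d-1\}$, all indices are taken modulo $d$, $*$ is circular convolution, $\circ$ is the entrywise product, and $(S_k\m)_n=m_{n+k}$. The set $\K$ contains $K$ shifts, and $\N$ is a real noise matrix. The mask $\m$ and the Point Spread Function (PSF) $\p$ are known.

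We consider the PSF of a defocused lens with a hard aperture. Let $d=RB\geq 2$ for positive integers $R$ and $B$, let $\delta\geq0$, write $\ee(t)=e^{2\pi\ii t}$, and set
\begin{equation}\label{eq:psf}
p_n=\frac{\sqrt R}{d}\sum_{-B/2\leq l<B/2}\ee\left(\frac{ln}{d}-\frac{\delta l^2}{2Bd}\right),
\end{equation}
so that $\|\p\|_2=1$. The lens transmits $B$ of the $d$ frequencies, and $R$ is the super-resolution factor. The parameter $\delta$ is proportional to the defocus distance and equals the width, in pixels, of the geometric blur. Taking $R=1$ gives lensless Fresnel propagation, while taking $\delta=0$ gives the ideal low-pass filter. We model speckle by a \emph{Gaussian mask}, whose entries are independent circularly symmetric complex Gaussians of variance one.

Iwen, Perlmutter, and Roach \cite{IPR} proved a recovery guarantee for \eqref{eq:model} by reducing it to far-field ptychography with local masks \cite{IVW,IPSV}. Their theorem uses all $d$ shifts, a designed periodic PSF, and a designed locally supported mask. They studied a global random mask with a low-pass PSF numerically, and asked for efficient and provably accurate algorithms for globally supported masks.

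The closest theory for global random masks concerns coded diffraction patterns \cite{CLS,GKK}. There, $\mathcal O(\log d)$ masks are now known to suffice for exact \cite{HL} and stable \cite{CJWX} recovery by semidefinite programming, and $\mathcal O(\log^6d)$ masks suffice for a Gauss--Newton method without resampling \cite{HW}. These results use independent masks and a full Fourier transform. Super-resolution from several separately chosen masks is studied in, e.g., \cite{mroueh,SJH}, and uniqueness and local convergence for far-field ptychography with a random mask in \cite{CF}. For near-field imaging without a scanned mask, see \cite{maretzke} for uniqueness and \cite{MH} for linearized stability under support constraints. None of these results covers the inversion of \eqref{eq:model}--\eqref{eq:psf} from a few shifts of a single mask.

\subsection{Results, Contributions, and Contents}

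Let $\dist(\z,\x)=\min_\theta\|\z-e^{\ii\theta}\x\|_2$. For $\rho\in(0,1]$ define
\[
\mathcal X_\rho=\Big\{\x\in\C^d:\ \|\x\|_\infty\leq1,\ \ \sum_{n\in I}|x_n|^2\geq\rho^2|I|\ \text{ for all cyclic intervals $I$ with }|I|\geq\delta/8\Big\}.
\]
This class contains every sample with $\rho\leq|x_n|\leq1$, and it also allows zeros. No smoothness or sparsity is assumed. To our knowledge, the following is the first recovery guarantee for NFP with a globally supported random mask.

\begin{theorem}[Inversion with One Random Mask]\label{thm:main}
For every $\rho\in(0,1]$ there is a constant $C_\rho$ with the following property. Let $\p$ be given by \eqref{eq:psf}, let $\m$ be a Gaussian mask, and suppose that
\begin{equation}\label{eq:hyp}
\delta\geq C_\rho R,\qquad K\geq C_\rho R\log^2d,\qquad\text{distinct shifts are at least $K+40\delta$ apart modulo $d$.}
\end{equation}
Then, with probability at least $1-1/d$, simultaneously for all $\x\in\mathcal X_\rho$, all $\N$, and all $T\geq 0$, the output of Algorithm~\ref{alg} after $T$ iterations satisfies
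\begin{equation}\label{eq:main}
\dist(\x_{\rm est},\x)\leq C_\rho\,\frac d\delta\left(\frac{\|\N\|_F}{\sqrt K}+2^{-T}\sqrt d\right).
\end{equation}
The algorithm can be implemented with $C_\rho Kd\,(T+\log d)\log d$ arithmetic operations.\footnote{This implementation starts a power method from a random vector, and fails with probability at most $1/d$ on any given input.}
\end{theorem}

The required shifts fit in the field of view when $K\lceil K+40\delta\rceil\leq d$. This is a near-field condition, since it asks that the blur be much narrower than the sample. It also restricts $R$ to at most order $\sqrt d/\log^2d$. For fixed $R$, the number of exposures falls from $d$ in \cite{IPR} to $\mathcal O(\log^2d)$. Moreover, a single mask works for all samples at once, including those which depend on it.

Zhang et al.\ \cite{zhang} observed, in both simulations and experiments, that their method needs a defocused sample in order to recover phase accurately. Our second result exhibits a corresponding obstruction for every algorithm, and shows how close Theorem~\ref{thm:main} is to optimal. Let $\mathbf Y(\x)$ denote the noiseless measurements, and call $\x$ \emph{flat} if $1/2\leq|x_n|\leq1$ for all $n$.

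\begin{theorem}[Limits of NFP]\label{thm:lower}
There are absolute constants $C,c>0$ such that the following hold for the PSF \eqref{eq:psf} and any set of $K$ shifts.
\begin{enumerate}
\item[(a)] If $K<R$, then for every mask there are flat $\x,\x'$ with $\dist(\x,\x')>0$ and $\mathbf Y(\x)=\mathbf Y(\x')$.
\item[(b)] If $\delta=0$ and $K\leq d/2-1$, then for every mask there are $\x,\x'\in\C^d$ with $\dist(\x,\x')>0$ and $\mathbf Y(\x)=\mathbf Y(\x')$.
\item[(c)] If $\m$ is Gaussian and $K\leq cd/\log^2d$, then with probability at least $1-C/d$ there are flat $\x,\x'$ with
\[
\dist(\x,\x')\geq\sqrt{d/2}\qquad\text{and}\qquad\|\mathbf Y(\x)-\mathbf Y(\x')\|_F\leq C\,\frac\delta d\,\sqrt{Kd}.
\]
\end{enumerate}
\end{theorem}

Applying part (c) with $\N=\pm\frac12(\mathbf Y(\x')-\mathbf Y(\x))$ shows that, for $\rho\leq1/2$, no algorithm can improve the factor $d/\delta$ in \eqref{eq:main} by more than a constant. At $\delta=0$ it gives an exact ambiguity. Thus, for fixed $R$, recovering all flat samples with a Gaussian mask requires nearly $d$ shifts in focus, but only $\mathcal O(\log^2d)$ shifts once the blur exceeds a constant number of pixels.

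The main difficulty in Theorem~\ref{thm:main} is that the PSF decays only like $1/|n|$. Small local phase errors accumulate over long distances, and the tail of $\p$ carries the accumulated error back to every detector pixel. Our main observation is that this long-range field is nearly periodic in the detector position. At four suitably spaced pixels it is nearly the same unknown complex number, and a $4\times4$ determinant removes that number from the linearized problem.

Section~\ref{sec:prelim} fixes notation and reviews angular synchronization. Section~\ref{sec:alg} presents the four-pixel cancellation and the algorithm. Theorem~\ref{thm:main} is proved in Section~\ref{sec:analysis}, with the help of Appendices~\ref{app:tech} and~\ref{app:prob}, and Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries: Blocks and Local Errors}\label{sec:prelim}

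\begin{table}[htp]
\centering
\renewcommand\arraystretch{1.25}
\caption{Notational Reference Table}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Notation}&\textbf{Definition}&\textbf{Notes}\\
\midrule
$|n|$, for an index $n$&Distance from $n$ to $d\mathbb Z$&Cyclic distance\\
$\widehat\h$&$\widehat h_l=\sum_nh_n\ee(-ln/d)$&Discrete Fourier transform\\
$\h_I$&$\h$ with its entries outside $I$ set to zero&Restriction\\
$\|\h\|_\delta$&$\delta^{-1/2}\|\h\|_2$&Rescaled Euclidean norm\\
$A_\f\h$&$(A_\f\h)_{k,\ell}=\sum_nf_{\ell-n}m_{n+k}h_n$&Field of $\h$ through the filter $\f$\\
$D$&Least multiple of $2R$ exceeding $\delta$&Pixel spacing\\
$\vec Z$&$\vec Z_{k,\ell}=(Z_{k,\ell+jD})_{j=0}^3\in\C^4$&Four pixels of an array $Z$\\
$\Av_iZ$&Mean of $Z_{k,\ell}$ over $\K\times W_i$&$W_i$ is defined below\\
$[t]_\Gamma$&$\min\{\max\{t,0\},\Gamma\}$&Truncation\\
\bottomrule
\end{tabular}
\end{table}

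In the proof of Theorem~\ref{thm:main}, $C$ and $c$ denote positive constants which depend at most on $\rho$ and may change from line to line. By \eqref{eq:hyp} we may assume that $\max\{2R,100\}\leq\delta\leq d/40$, so that $\delta<D\leq2\delta$. We fix $\x\in\mathcal X_\rho$.

Partition $[d]_0$ into consecutive intervals $I_0,\dots,I_{Q-1}$ with lengths in $[\delta/8,\delta/4]$, and index them modulo $Q$. Define the overlapping blocks $W_i=I_i\cup I_{i+1}$. Let $U_i$ be the set of indices within distance $8D$ of $W_i$. For an integer $s\geq1$, let $V_{i,s}$ be the set of indices within distance $16s\delta$ of $W_i$. Then
\[
\delta/4\leq|W_i|\leq\delta/2,\qquad U_i\subseteq V_{i,1},\qquad|V_{i,s}|\leq33s\delta,\qquad\|\x_{W_i}\|_\delta\geq\rho/2.
\]
We measure the quality of an estimate $\z$ by its vector $\mathbf E(\z)$ of \emph{local errors}
\[
E_i(\z)=\min_\theta\|(e^{\ii\theta}\x-\z)_{W_i}\|_\delta.
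\]
Each block may use its own phase. The next lemma bounds the drift of these phases.

\begin{lemma}\label{lem:drift}
Let $\theta_i$ attain the minimum in $E_i=E_i(\z)$, and let $\h^{(i)}=e^{\ii\theta_i}\x-\z$. Then
\[
\big\|\h^{(i)}_{V_{i,s}}\big\|_\delta\leq C\sqrt s\sum_{l=-128s}^{128s}E_{i+l}\qquad\text{and}\qquad\dist(\z,\x)\leq\frac{Cd}{\sqrt\delta}\,\|\mathbf E(\z)\|_2.
\]
\end{lemma}

\begin{proof}
Since $\|\x_{I_{l+1}}\|_\delta\geq\rho/\sqrt8$, comparing the two approximations of $\z$ on $I_{l+1}$ gives $|e^{\ii\theta_l}-e^{\ii\theta_{l+1}}|\leq C(E_l+E_{l+1})$. Hence $\|\h^{(i)}_{W_j}\|_\delta\leq E_j+|e^{\ii\theta_i}-e^{\ii\theta_j}|$ is at most $C$ times the sum of the $E_l$ along a path from $i$ to $j$. The first claim follows because the blocks $W_{i+l}$ with $-128s\leq l\leq128s$ cover $V_{i,s}$. Using all $Q\leq8d/\delta$ blocks gives $\|\h^{(0)}\|_2\leq C\sqrt{\delta Q}\,\|\mathbf E\|_1\leq C\sqrt\delta\,Q\|\mathbf E\|_2$.
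\end{proof}

\subsection{Angular Synchronization}

As in the block phase retrieval methods of \cite{IVW,IPSV,IPR}, we assemble local estimates by angular synchronization. Our blocks form a cycle, so this can be done explicitly. Given vectors $\y_i$ supported on $W_i$, let $\psi_i=\arg(\y_{i+1}^*\y_i)$, with $\arg0=0$. Let $\Omega\in(-\pi,\pi]$ be congruent to $\sum_i\psi_i$ modulo $2\pi$, and set $\chi_i=\sum_{l<i}(\psi_l-\Omega/Q)$. Form the vector which equals $e^{\ii\chi_i}\y_i$ on each $I_i$, and project each of its entries onto the closed unit disk. We denote the result by $\Sync(\y_0,\dots,\y_{Q-1})$.

Below, $\|\cdot\|_\star$ stands for either the $\ell^2$ norm or the $\ell^\infty$ norm on $\mathbb R^Q$.

\begin{lemma}\label{lem:sync}
Let $E_i'=\min_\varphi\|\y_i-e^{\ii\varphi}\x_{W_i}\|_\delta$ and $\z=\Sync(\y_0,\dots,\y_{Q-1})$. Then $\|\z\|_\infty\leq1$ and $\|\mathbf E(\z)\|_\star\leq C\|\mathbf E'\|_\star$.
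\end{lemma}

\begin{proof}
Let $\varphi_i$ attain the minimum, and let $\eta_i\in(-\pi,\pi]$ be congruent to $\psi_i-\varphi_i+\varphi_{i+1}$. We have
\[
\delta^{-1}\y_{i+1}^*\y_i=e^{\ii(\varphi_i-\varphi_{i+1})}\|\x_{I_{i+1}}\|_\delta^2+\mathcal O(E_i'+E_{i+1}'+E_i'E_{i+1}').
\]
Thus $|\eta_i|\leq C(E_i'+E_{i+1}')$ when $E_i'+E_{i+1}'$ is below a small constant, and this inequality is trivial otherwise. Since $\Omega$ is congruent to $\sum_i\eta_i$, we also have $|\Omega|\leq\sum_i|\eta_i|$.

Projection onto the disk does not increase distances, so on $I_i$ the vector $\z$ is within $E_i'$ of $e^{\ii(\chi_i+\varphi_i)}\x$ in $\|\cdot\|_\delta$. Consecutive phases $\chi_i+\varphi_i$ differ by $\eta_i-\Omega/Q$ modulo $2\pi$, including at $i=Q-1$. Therefore $E_i(\z)\leq C(E_i'+E_{i+1}'+Q^{-1}\sum_lE_l')$, which proves the lemma.
\end{proof}

\section{Local from Global: Cancelling the Tail of the PSF with Four Pixels}\label{sec:alg}

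We compare $\p$ with the truncated chirp $\q\in\C^d$ given by
\[
q_n=\delta^{-1/2}\,\ee\left(\frac{n^2}{2\delta R}-\frac18\right)\ \text{ for integers }-\delta/2\leq n\leq\delta/2,\qquad q_n=0\ \text{ otherwise}.
\]
The following lemma is a discrete form of the classical splitting of a diffracted field into a geometric wave and waves from the edge of the aperture \cite{BW}. For a proof, see Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:psf}
We have $\|\widehat\p\|_\infty,\|\widehat\q\|_\infty\leq C\sqrt R$ and $\|\p-\q\|_2\leq C(R/\delta)^{1/4}$. Moreover, if $|n|\geq8D$ and $j\in[4]_0$, then
\[
|p_n|\leq\frac{C\sqrt R}{|n|}\qquad\text{and}\qquad|p_{n+jD}-p_n|\leq\frac{C\sqrt R\,\delta}{|n|^2}.
\]
\end{lemma}

Thus distant parts of the sample contribute nearly the same field to the pixels $\ell,\ell+D,\ell+2D$, and $\ell+3D$. To remove this common field we use the affine dependence among four points in the plane, as in the in-circle test of computational geometry. For $\vv,\w\in\C^4$, define $\lambda(\vv)\in\mathbb R^4$ and $G(\vv,\w)\in\mathbb R$ by
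\[
\lambda(\vv)\cdot\y=\frac{\det[\,\y,\ \one,\ \re\vv,\ \im\vv\,]}{(1+\|\vv\|_2^2)^2}\quad(\y\in\mathbb R^4),\qquad G(\vv,\w)=2\sum_{j=0}^3\lambda_j(\vv)\re(\overline{v_j}w_j),
\]
where $\one=(1,1,1,1)^T$. The numerators of the $\lambda_j$ are quadratic polynomials, so both $\lambda(\vv)$ and $\lambda(\vv)\circ\vv$ are bounded Lipschitz functions of $\vv$. In particular, $G$ is real-linear in $\w$ and $|G(\vv,\w)|\leq C\|\w\|_2$.

\begin{lemma}\label{lem:four}
For all $\vv,\w\in\C^4$ and $t\in\C$, with $|\cdot|^2$ applied entrywise,
\[
\Big|\lambda(\vv)\cdot\big(|\vv+\w+t\one|^2-|\vv|^2\big)-G(\vv,\w)\Big|\leq C\|\w\|_2\big(|t|+\|\w\|_2\big).
\]
\end{lemma}

\begin{proof}
The vector $\lambda(\vv)$ is orthogonal to $\one$, $\re\vv$, and $\im\vv$, and hence to $2\re(\overline t\vv)+|t|^2\one$. After expanding the square, the expression inside the absolute value is therefore $\lambda(\vv)\cdot(2\re(\overline t\w)+|\w|^2)$.
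\end{proof}

In this bound $t$ appears only as a multiplier of $\|\w\|_2$. It will therefore suffice for the long-range field to be smaller than a fixed constant, even when it is far larger than the current local error.

Algorithm~\ref{alg} begins with a truncated spectral estimate on each block, in the spirit of \cite{WF,CC}. It then repeatedly solves a linearized $\ell^1$ regression, as in \cite{DR}, but on each block and for the four-pixel statistic. Its parameters $\Gamma\geq1$ and $\tau\in(0,1)$ depend only on $\rho$ and are chosen at the end of Section~\ref{sec:analysis}. The same measurements are used in every iteration.

\begin{algorithm}[H]
\caption{Four-Pixel BlockPR}\label{alg}
\begin{algorithmic}
\Require The mask $\m$, the parameters of $\p$, the measurements \eqref{eq:model}, and a number of iterations $T$.
\Ensure $\x_{\rm est}$ with $\x_{\rm est}\approx e^{\ii\theta}\x$ for some $\theta$.
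\State 1) For each $i$, define a Hermitian matrix $\mathbf M_i$ on the vectors supported on $W_i$ by
\[
\uu^*\mathbf M_i\uu=\delta\Av_i\Big(\big([Y]_\Gamma-\Av_i[Y]_\Gamma\big)\,|A_\q\uu|^2\Big).
\]
Find a unit vector $\uu$ with $\uu^*\mathbf M_i\uu\geq\lambda_{\max}(\mathbf M_i)-1/\Gamma$, and set $\y_i=\sqrt{\delta\max\{\uu^*\mathbf M_i\uu,0\}}\,\uu$.
\State 2) Set $\z=\Sync(\y_0,\dots,\y_{Q-1})$.
\State 3) Repeat the following $T$ times.
\State \quad a) At every $(k,\ell)$, compute $\vv=\vec A_\p\z$ and $r=\lambda(\vv)\cdot(\vec Y-|\vv|^2)$.
\State \quad b) For each $i$, find $\h_i$ which minimizes, to within a factor of two,
\[
\Psi_i(\h)=\Av_i\big|G(\vv,\vec A_\q\h)-r\big|+\tau\|\h\|_\delta\quad\text{over all $\h$ supported on $U_i$}.
\]
\State \quad c) Set $\y_i=(\z+\h_i)_{W_i}$ for each $i$, and replace $\z$ by $\Sync(\y_0,\dots,\y_{Q-1})$.
\State 4) Return $\x_{\rm est}=\z$.
\end{algorithmic}
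\end{algorithm}

Note that, on $\K\times W_i$, the array $\vec A_\q\h$ depends only on $\h_{U_i}$. Hence steps 1 and 3b are local computations.

\section{Error Analysis for Algorithm~\ref{alg}}\label{sec:analysis}

We first collect everything that we need from the mask. Consider the following four functions on $\C^4\times\C^4$:
\[
\phi_1(\vv,\w)=\frac{|G(\vv,\w)|}{\max\{1,\|\w\|_2\}},\qquad\phi_2=\big[|v_0|^2\big]_\Gamma,\qquad\phi_3=\big[|w_0|^2\big]_\Gamma,\qquad\phi_4=\phi_2\phi_3.
\]
The first is $C$-Lipschitz, since it is $|G|$ evaluated at the projection of $\w$ onto the unit ball. The other three have Lipschitz constants depending only on $\Gamma$. In what follows, $\E$ denotes expectation over the mask with all other vectors held fixed.

\begin{lemma}\label{lem:mask}
For $\eps\in(0,1)$ and $\Gamma\geq1$ there is a constant $C(\eps,\Gamma)$ such that, if $K\geq C(\eps,\Gamma)R\log^2d$ and the shifts are separated as in \eqref{eq:hyp}, then the following hold for all $i$ with probability at least $1-1/d$.
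\begin{enumerate}
\item[(M1)] For every cyclic interval $I$, the matrix $(m_{n+k})_{k\in\K,\,n\in I}$ has operator norm at most $C\sqrt{K+|I|}$.
\item[(M2)] For $\f\in\{\q,\p-\q\}$, $j\in[4]_0$, and every $\h$ supported on $U_i$, the quantity $\Av_i|(\vec A_\f\h)_j|^2$ is within $\eps^2\|\h\|_\delta^2$ of its expectation.
\item[(M3)] For $\phi\in\{\phi_1,\dots,\phi_4\}$ and all $\z,\h$ with $\|\z_{U_i}\|_\delta,\|\h_{U_i}\|_\delta\leq6$, the quantity $\Av_i\phi(\vec A_\q\z,\vec A_\q\h)$ is within $\eps$ of its expectation.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:prob}. For the rest of this section we assume (M1)--(M3), together with
\begin{equation}\label{eq:small}
R/\delta\leq\eps^4\qquad\text{and}\qquad R\log^2d\leq\eps^2K.
\end{equation}
The constants $C,c$ do not depend on $\eps$, $\tau$, or $\Gamma$. Note that $\|\z\|_\infty\leq1$ implies $\|\z_{U_i}\|_\delta\leq6$. The expectation in (M2) is at most $4\|\f\|_2^2\|\h\|_\delta^2$, so Lemma~\ref{lem:psf} shows that, for $\h$ supported on $U_i$,
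\begin{equation}\label{eq:near}
\Av_i\|\vec A_\q\h\|_2^2\leq C\|\h\|_\delta^2\qquad\text{and}\qquad\Av_i\|\vec A_{\p-\q}\h\|_2^2\leq C\eps^2\|\h\|_\delta^2.
\end{equation}
We measure the noise on block $i$ by $\nu_i=\Av_i\|\vec N\|_2$. Every pixel lies in two blocks, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:noise}
\|\boldsymbol\nu\|_2\leq C\|\N\|_F/\sqrt{K\delta}.
\end{equation}

The next lemma splits an arbitrary field into a local part, a part common to the four pixels, and a small remainder. In it, $s$ ranges over the powers of two in $[1,d/\delta]$.

\begin{lemma}\label{lem:split}
There are weights $\pi_s\geq0$ with $\sum_s\pi_s=1$ and $\pi_1\geq c$ such that, for every $i$ and every $\h\in\C^d$, we may write
\[
\vec A_\p\h=\vec A_\q\h+t\one+\mathbf b\qquad\text{on }\K\times W_i,
\]
where $t_{k,\ell}\in\C$ and $\mathbf b_{k,\ell}\in\C^4$ satisfy
\[
\big(\Av_i|t|^2\big)^{1/2}\leq C\eps\|\h\|_\infty,\qquad\big(\Av_i\|\mathbf b\|_2^2\big)^{1/2}\leq C\eps\sum_s\pi_s\,s^{-3/2}\|\h_{V_{i,s}}\|_\delta.
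\]
In particular, $\Av_i\|\vec A_\p\h-\vec A_\q\h\|_2\leq C\eps\|\h\|_\infty$.
\end{lemma}

\begin{proof}
Let $t_{k,\ell}=\sum_{n\notin U_i}p_{\ell-n}m_{n+k}h_n$. Then $\mathbf b$ is the sum of $\vec A_{\p-\q}\h_{U_i}$, which is controlled by \eqref{eq:near}, and the vector with entries
\begin{equation}\label{eq:far}
\sum_{n\notin U_i}(p_{\ell+jD-n}-p_{\ell-n})\,m_{n+k}h_n,\qquad j\in[4]_0.
\end{equation}
Split the indices $n\notin U_i$ into shells on which the distance to $W_i$ lies in $(8s\delta,16s\delta]$. Fix $\ell\in W_i$. On shell $s$, Lemma~\ref{lem:psf} gives $|p_{\ell-n}|\leq C\sqrt R/(s\delta)$. By (M1) with $I=V_{i,s}$, the root mean square over $k$ of this shell's contribution to $t_{k,\ell}$ is at most
\[
C\sqrt{\frac{K+s\delta}K}\cdot\frac{\sqrt R}{s\delta}\,\|\h_{V_{i,s}}\|_2\leq C\gamma_s\,s^{-1/2}\|\h_{V_{i,s}}\|_\delta,\qquad\gamma_s:=\sqrt{\frac R{s\delta}}+\sqrt{\frac RK}.
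\]
By Lemma~\ref{lem:psf} again, its contribution to \eqref{eq:far} obeys the same bound with an extra factor $1/s$. Now $\sum_s\gamma_s\leq C\eps$ by \eqref{eq:small}, and $s^{-1/2}\|\h_{V_{i,s}}\|_\delta\leq C\|\h\|_\infty$. The lemma follows on summing over $s$, with $(\pi_1,\pi_2,\pi_4,\dots)$ proportional to $(\eps+\gamma_1,\gamma_2,\gamma_4,\dots)$.
\end{proof}

We can now show that the initial estimates are accurate on every block.

\begin{lemma}\label{lem:init}
The vectors from step 1 of Algorithm~\ref{alg} satisfy
\[
\min_\varphi\|\y_i-e^{\ii\varphi}\x_{W_i}\|_\delta^2\leq C\eta,\qquad\eta:=1/\Gamma+\Gamma^2(\eps+\nu_i).
\]
\end{lemma}

\begin{proof}
Let $\uu$ be any unit vector supported on $W_i$, and put $a=|A_\q\x|^2$ and $b=\delta|A_\q\uu|^2$. Then
\begin{equation}\label{eq:cov}
\uu^*\mathbf M_i\uu=\Av_i([Y]_\Gamma\,b)-\Av_i[Y]_\Gamma\cdot\Av_ib.
\end{equation}
For $\ell,n\in W_i$ we have $|q_{\ell-n}|^2=1/\delta$. Hence, for fixed $\x$ and $\uu$, the variables $a_{k,\ell}$ and $b_{k,\ell}$ are exponential, with $\E a\leq2$ and $\E b=1$. The Gaussian fourth moment formula gives $\E(ab)-\E a=|\uu^*\x|^2/\delta$.

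We make three replacements in \eqref{eq:cov}. First, (M2) and (M3) give $0\leq\Av_i(b-[b]_\Gamma)\leq e^{-\Gamma}+2\eps$, so replacing $b$ by $[b]_\Gamma$ costs at most $2\Gamma(e^{-\Gamma}+2\eps)$. Second, the map $\zeta\mapsto[|\zeta|^2]_\Gamma$ is $2\sqrt\Gamma$-Lipschitz. By Lemma~\ref{lem:split}, replacing $[Y]_\Gamma$ by $[a]_\Gamma$ then costs at most $2\Gamma(\nu_i+C\sqrt\Gamma\eps)$. Third, by (M3), replacing the three averages by their expectations costs at most $C\Gamma\eps$. Finally, removing the truncations inside these expectations costs $C/\Gamma$, since $a$ and $b$ have bounded third moments. Therefore
\[
\big|\uu^*\mathbf M_i\uu-|\uu^*\x|^2/\delta\big|\leq C\eta\qquad\text{for all unit vectors $\uu$ supported on $W_i$}.
\]
For the vector $\uu$ chosen in step 1, it follows that both $\|\y_i\|_\delta^2$ and $|\uu^*\x|^2/\delta$ are within $C\eta$ of $\|\x_{W_i}\|_\delta^2$. The quantity to be bounded equals $\|\y_i\|_\delta^2+\|\x_{W_i}\|_\delta^2-2\|\y_i\|_\delta|\uu^*\x|/\sqrt\delta$, and so is at most $C\eta$.
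\end{proof}

Next we show that the four-pixel statistic detects every local perturbation other than a change of phase.

\begin{lemma}\label{lem:coercive}
Suppose that $\|\z\|_\infty\leq1$ and $\|\mathbf E(\z)\|_\infty\leq\rho/4$. Then every $\g$ supported on $U_i$ satisfies
\[
\min_{\alpha\in\mathbb R}\|(\g-\ii\alpha\z)_{W_i}\|_\delta\leq C\Av_i\big|G(\vec A_\p\z,\vec A_\q\g)\big|+C\eps\|\g\|_\delta.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $\|\g\|_\delta=1$. Since $|G|\geq\phi_1$ and $\phi_1$ is Lipschitz, Lemma~\ref{lem:split} and (M3) give
\begin{equation}\label{eq:topop}
\Av_i\big|G(\vec A_\p\z,\vec A_\q\g)\big|\geq\Av_i\E\,\phi_1(\vec A_\q\z,\vec A_\q\g)-C\eps.
\end{equation}
Fix $(k,\ell)\in\K\times W_i$, and let $\vv$ and $\w$ be the two Gaussian vectors inside this expectation. The pair $(v_j,w_j)$ involves only indices $n$ in $\Lambda_j=\{n:|n-\ell-jD|\leq\delta/2\}$. These four sets are disjoint because $D>\delta$, so the four pairs are independent. Each $\Lambda_j$ contains a whole block $W_l$, and therefore the standard deviation $\sigma_j=\|\z_{\Lambda_j}\|_\delta$ of $v_j$ lies in $[\rho/4,2]$.

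Let $\alpha_j\z_{\Lambda_j}$, with $\alpha_j\in\C$, be the orthogonal projection of $\g_{\Lambda_j}$ onto the span of $\z_{\Lambda_j}$, and let $\beta_j=\|(\g-\alpha_j\z)_{\Lambda_j}\|_\delta$. As $|q_n|$ is constant on the support of $\q$, we may write $w_j=\alpha_jv_j+\beta_j\zeta_j$, where the $\zeta_j$ are standard complex Gaussians independent of each other and of $\vv$. Thus
\[
G(\vv,\w)=2\sum_{j=0}^3\lambda_j(\vv)\Big(\re(\alpha_j)\,|v_j|^2+\beta_j\re(\overline{v_j}\zeta_j)\Big).
\]
We claim that this vanishes almost surely only if the vector $\mathbf a=(\re\alpha_j,\beta_j)_{j=0}^3\in\mathbb R^8$ is zero. Indeed, after clearing the denominator it would vanish as a polynomial. The numerator of $\lambda_j$ is, up to sign, twice the signed area of the triangle formed by the other three points. It is thus a nonzero polynomial which does not involve $v_j$ and is real-affine in each other $v_l$. The terms containing $\zeta_j$ force $\beta_j=0$. The terms of degree two in $v_j$ then force $\re\alpha_j=0$.

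The function $\E|G(\vv,\w)|^{1/2}$ of $(\mathbf a,\sigma_0,\dots,\sigma_3)$ is therefore continuous and positive on the compact set $\{\|\mathbf a\|_2=1\}\times[\rho/4,2]^4$. By homogeneity it is at least $c\|\mathbf a\|_2^{1/2}$. Since $\E\|\w\|_2^2\leq1$, the Cauchy--Schwarz inequality yields
\[
\E\phi_1(\vv,\w)\geq\frac{\big(\E|G(\vv,\w)|^{1/2}\big)^2}{\E\max\{1,\|\w\|_2\}}\geq c\,(|\re\alpha_0|+\beta_0).
\]
Finally, $W_i\subseteq\Lambda_0$, so $\|(\g-\ii\im(\alpha_0)\z)_{W_i}\|_\delta\leq|\re\alpha_0|+\beta_0$. Inserting this into \eqref{eq:topop} completes the proof.
\end{proof}

Together, these lemmas show that each iteration contracts the local errors.

\begin{theorem}\label{thm:contract}
There is a constant $C_1$, depending only on $\rho$, with the following property. Suppose that $\eps\leq\tau\leq\rho/4$, $\|\boldsymbol\nu\|_\infty\leq\tau^2$, $\|\z\|_\infty\leq1$, and $\|\mathbf E(\z)\|_\infty\leq\tau$. Then one pass through step 3 of Algorithm~\ref{alg} maps $\z$ to a vector $\z^+$ with
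\[
\|\mathbf E(\z^+)\|_\star\leq C_1\big(\tau\|\mathbf E(\z)\|_\star+\|\boldsymbol\nu\|_\star\big).
\]
\end{theorem}

\begin{proof}
With the weights from Lemma~\ref{lem:split}, define
\[
\overline E_i=\sum_s\frac{\pi_s}{256s+1}\sum_{l=-128s}^{128s}E_{i+l}(\z)\qquad\text{and}\qquad F_i=\tau\overline E_i+\nu_i.
\]
The vector $\overline{\mathbf E}$ is a convex combination of cyclic shifts of $\mathbf E(\z)$, so $\|\overline{\mathbf E}\|_\star\leq\|\mathbf E(\z)\|_\star$. In particular, $\overline E_i\leq\tau$ and $F_i\leq2\tau^2$. By Lemma~\ref{lem:sync}, it suffices to show that each new $\y_i$ has error $E_i'\leq CF_i$.

Fix $i$, and let $\x'=e^{\ii\theta_i}\x$ and $\h=\x'-\z$ as in Lemma~\ref{lem:drift}. Then $\|\h\|_\infty\leq2$. Decompose $\vec A_\p\h$ by Lemma~\ref{lem:split}, and put $\w=\vec A_\q\h+\mathbf b$. Using Lemma~\ref{lem:drift}, the bound $\pi_1\geq c$, and \eqref{eq:near}, we obtain
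\[
\|\h_{U_i}\|_\delta\leq C\overline E_i,\qquad\Av_i\|\mathbf b\|_2^2\leq C\eps^2\overline E_i^2,\qquad\Av_i\|\w\|_2^2\leq C\overline E_i^2,\qquad\Av_i|t|^2\leq C\eps^2.
\]
Since $\vec Y=|\vv+\w+t\one|^2+\vec N$, Lemma~\ref{lem:four} implies that
\[
\big|r-G(\vv,\vec A_\q\h)\big|\leq C\Big(\|\mathbf b\|_2+\|\w\|_2\big(|t|+\|\w\|_2\big)+\|\vec N\|_2\Big).
\]
Averaging and applying the Cauchy--Schwarz inequality gives
\[
\Psi_i(\h_{U_i})\leq C\big(\eps\overline E_i+\overline E_i^2+\nu_i+\tau\overline E_i\big)\leq CF_i.
\]
Now let $\g=\h_i-\h_{U_i}$. As $\Psi_i(\h_i)\leq2\Psi_i(\h_{U_i})$, the triangle inequality shows that
\[
\Av_i|G(\vv,\vec A_\q\g)|+\tau\|\g\|_\delta\leq\Psi_i(\h_i)+\Psi_i(\h_{U_i})\leq CF_i.
\]
Because $\eps\leq\tau$, Lemma~\ref{lem:coercive} provides $\alpha\in\mathbb R$ with $\|(\g-\ii\alpha\z)_{W_i}\|_\delta\leq CF_i$. Since $\|\z_{W_i}\|_\delta\geq\rho/4$ and $\|\g\|_\delta\leq CF_i/\tau$, we also have $|\alpha|\leq CF_i/\tau\leq C\tau$. On $W_i$ we have $\y_i=\x'+\g$, and hence
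\[
\y_i-e^{\ii\alpha}\x'=(\g-\ii\alpha\z)+\ii\alpha(\z-\x')+(1+\ii\alpha-e^{\ii\alpha})\x'.
\]
It follows that $E_i'\leq CF_i+|\alpha|\tau+\alpha^2\leq CF_i$.
\end{proof}

We are now ready to prove the main result.

\begin{proof}[The Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:sync} and~\ref{lem:init}, there is a constant $C_2$ such that the vector $\z_0$ from step 2 satisfies
\[
\|\mathbf E(\z_0)\|_\infty^2\leq C_2\big(1/\Gamma+\Gamma^2(\eps+\|\boldsymbol\nu\|_\infty)\big).
\]
Set $\tau=\min\{\rho/4,1/(2C_1)\}$. Then choose $\Gamma$, and after it $\eps\leq\tau^2$, so that $C_2(1/\Gamma+2\Gamma^2\eps)\leq\tau^2$. All three numbers depend only on $\rho$. If $C_\rho$ is large enough, then \eqref{eq:hyp} implies both \eqref{eq:small} and the hypothesis of Lemma~\ref{lem:mask}. We work on the event of that lemma, which does not depend on $\x$ or $\N$.

Suppose first that $\|\boldsymbol\nu\|_\infty\leq\eps$. Then $\|\mathbf E(\z_0)\|_\infty\leq\tau$. By Theorem~\ref{thm:contract} and the inequality $2C_1\tau^2\leq\tau$, every later iterate obeys the same bound. Iterating Theorem~\ref{thm:contract} therefore gives
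\begin{equation}\label{eq:iterate}
\|\mathbf E(\x_{\rm est})\|_\star\leq2^{-T}\|\mathbf E(\z_0)\|_\star+2C_1\|\boldsymbol\nu\|_\star.
\end{equation}
Since $\|\mathbf E(\z_0)\|_2\leq\sqrt Q\leq\sqrt{8d/\delta}$, Lemma~\ref{lem:drift} and \eqref{eq:noise} now yield \eqref{eq:main}.

If instead $\|\boldsymbol\nu\|_\infty>\eps$, then \eqref{eq:noise} gives $(d/\delta)\|\N\|_F/\sqrt K\geq c\eps d/\sqrt\delta\geq c\eps\sqrt d$. In this case \eqref{eq:main} holds for large $C_\rho$ because $\dist(\x_{\rm est},\x)\leq2\sqrt d$. The operation count is Lemma~\ref{lem:time} in Appendix~\ref{app:tech}.
\end{proof}

\begin{remark}
The factor $d/\delta$ comes entirely from slow phase drift across the sample. Indeed, \eqref{eq:iterate} and the trivial bound $E_i\leq2$ give $\|\mathbf E(\x_{\rm est})\|_\infty\leq C_\rho(2^{-T}+\|\boldsymbol\nu\|_\infty)$ for every $\N$. Thus each block is recovered, up to its own phase, with a noise amplification independent of $d$, $\delta$, and $R$.
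\end{remark}

\section{The Need for Defocus: Lower Bounds via Tilted Samples}\label{sec:lower}

Multiplying the sample by a linear phase slides its spectrum across the aperture. In focus, this can be detected only through the frequencies which enter or leave at the two edges. The role of the aperture's edge in transferring slowly varying phase is familiar in Fourier ptychography \cite{sun}. Here we use it by choosing a sample which sends no light to either edge at any shift.

Write the transmitted frequencies as $l_0,\dots,l_1-1$, and put $a_l=\ee(-\delta l^2/(2Bd))$ for $l\in\mathbb Z$. Let $\mathcal E=\{l_0-1,l_1-1\}$, regarded as a set of residues modulo $d$, so that it has only one element when $R=1$. Let $\mathbf H$ be the matrix, with at most $2K$ rows, of the linear map
\[
\x\mapsto\big((\widehat{S_k\m\circ\x})_l\big)_{l\in\mathcal E,\,k\in\K}.
\]

\begin{lemma}\label{lem:tilt}
There is a unit vector $\p'$ with $\|\p'-\p\|_2\leq2\pi\delta/d$ such that, if $\mathbf H\x=\mathbf 0$ and $x_n'=\ee(n/d)x_n$, then $|A_\p\x'|=|A_{\p'}\x|$.
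\end{lemma}

\begin{proof}
Define $\p'$ by replacing $a_l$ with $a_{l+1}$ in \eqref{eq:psf}. The norm bound follows from Parseval's identity and $|a_{l+1}-a_l|\leq2\pi\delta/d$. With $\y=S_k\m\circ\x$, we have
\[
(A_\p\x')_{k,\ell}=\ee(\ell/d)\,\frac{\sqrt R}d\sum_{l=l_0-1}^{l_1-2}a_{l+1}\,\widehat y_l\,\ee(l\ell/d).
\]
Since $\widehat y_{l_0-1}=\widehat y_{l_1-1}=0$, the sum may instead be taken over $l_0\leq l\leq l_1-1$.
\end{proof}

\begin{proof}[The Proof of Theorem~\ref{thm:lower}]
(a) Each noiseless image is a real trigonometric polynomial of degree less than $B$. The data therefore lie in a real vector space of dimension at most $K(2B-1)<2d-1$. The samples with $x_0>0$ and $1/2<|x_n|<1$ for all $n$ form an open subset of $\mathbb R^{2d-1}$, and no two of them differ by a global phase. By invariance of domain, the continuous map $\x\mapsto\mathbf Y(\x)$ is not injective on this set.

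(b) The kernel of $\mathbf H$ has dimension at least two, so it contains a vector $\x$ with two nonzero entries. The vector $\x'$ of Lemma~\ref{lem:tilt} is not a multiple of $\x$, and $\p'=\p$ when $\delta=0$.

(c) With probability at least $1-C/d$ we have
\[
\mathbf H\mathbf H^*\succeq(d/2)\mathbf I,\qquad\|\m\|_\infty^2\leq10\log d,\qquad\|\m\|_4^4\leq3d.
\]
These follow from Lemma~\ref{lem:edge} in Appendix~\ref{app:prob}, a union bound, and Chebyshev's inequality, respectively. Fix such a mask. The orthogonal projection $\mathbf P=\mathbf H^*(\mathbf H\mathbf H^*)^{-1}\mathbf H$ has rows of squared norm $P_{nn}\leq40K\log d/d\leq40c/\log d$. Let $\mathbf s$ be a vector of independent random signs, and put $\x=\frac34(\mathbf I-\mathbf P)\mathbf s$, so that $\mathbf H\x=\mathbf 0$. If $c$ is small enough, Hoeffding's inequality and a union bound give $\|\mathbf P\mathbf s\|_\infty\leq1/3$ with probability at least $3/4$. In that case $\x$ and $\x'$ are flat, and for every $\theta$,
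\[
\|\x'-e^{\ii\theta}\x\|_2^2\geq\frac14\sum_n|\ee(n/d)-e^{\ii\theta}|^2=\frac d2.
\]
It remains to compare the measurements. For any filter $\f$, the value $(A_\f\x)_{k,\ell}$ is a linear form in $\mathbf s$ whose coefficients have squared norm at most $\sum_n|f_{\ell-n}|^2|m_{n+k}|^2$. The Khintchine and Cauchy--Schwarz inequalities therefore give
\[
\E_{\mathbf s}\sum_{k,\ell}|(A_\f\x)_{k,\ell}|^4\leq CK\|\f\|_2^4\|\m\|_4^4\leq CKd\|\f\|_2^4.
\]
By Lemma~\ref{lem:tilt}, $|\mathbf Y(\x)-\mathbf Y(\x')|\leq|A_{\p-\p'}\x|\circ|A_{\p+\p'}\x|$ entrywise. Another application of the Cauchy--Schwarz inequality yields $\E_{\mathbf s}\|\mathbf Y(\x)-\mathbf Y(\x')\|_F^2\leq CKd(\delta/d)^2$. By Markov's inequality, some $\mathbf s$ has all of the required properties.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

We have shown that, under \eqref{eq:hyp}, one Gaussian mask allows fast recovery of every sample in $\mathcal X_\rho$ from nearly the minimal number of shifts, and that no such guarantee is possible in focus.

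Several questions remain. We have not tracked the constant $C_\rho$, and Theorem~\ref{thm:main} says nothing about the range $0<\delta<C_\rho R$. The ambiguous samples in Theorem~\ref{thm:lower} depend on the mask. They do not rule out in-focus recovery of a typical sample, which the simulations in \cite{IPR} suggest is possible and which we have not proved. Finally, experiments are two-dimensional and often estimate the mask along with the sample. Our cancellation relies on the aperture having just two edge frequencies, so a circular aperture will need a further idea.

\appendix
\section{Technical Lemmas}\label{app:tech}

We use three classical estimates; see \cite[Lemma 4.8]{T} and \cite[Theorems 2.1 and 2.2]{GK}. Let $f$ be a real quadratic polynomial, and let $S$ be the sum of $\ee(f(l))$ over the integers in an interval $J$.
\begin{enumerate}
\item[(V1)] If $|f'|\leq3/4$ on $J$, then $S=\int_J\ee(f(t))\,dt+\mathcal O(1)$.
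\item[(V2)] If $f'$ stays at distance at least $\mu>0$ from the integers on $J$, then $|S|\leq C/\mu$.
\item[(V3)] If $|f''|=\mu\in(0,1]$, then $|S|\leq C(|J|\sqrt\mu+1/\sqrt\mu)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:psf}]
By definition $\|\widehat\p\|_\infty=\sqrt R$, and (V3) with $\mu=1/(\delta R)$ gives $\|\widehat\q\|_\infty\leq C\sqrt R$. In the rest of this proof $n$ is an integer and $|n|$ is its usual absolute value. Let $f_n(t)=tn/d-\delta t^2/(2Bd)$. For $|t|\leq B/2$, the derivative $f_n'(t)$ is within $\delta/(2d)\leq1/80$ of $n/d$.

For $|n|\leq d/2$, (V1) and the substitution $u=(\delta t/B-n)/\sqrt{\delta R}$ give
\[
p_n=\delta^{-1/2}\,\ee\Big(\frac{n^2}{2\delta R}\Big)\int_{(-\delta/2-n)/\sqrt{\delta R}}^{(\delta/2-n)/\sqrt{\delta R}}e^{-\pi\ii u^2}\,du+\mathcal O\Big(\frac{\sqrt R}d\Big).
\]
The integral of $e^{-\pi\ii u^2}$ over $\mathbb R$ is $\ee(-1/8)$, and its integral over $[v,\infty)$ is $\mathcal O(1/(1+v))$ for $v\geq0$. Therefore
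\[
|p_n-q_n|\leq\frac{C\delta^{-1/2}}{1+\big||n|-\delta/2\big|/\sqrt{\delta R}}+\frac{C\sqrt R}d.
\]
Summing squares gives $\|\p-\q\|_2^2\leq C\sqrt{R/\delta}$.

Now let $\delta\leq|n|\leq2d/3$. By (V2), all partial sums of $\ee(f_n(l))$ over the band are $\mathcal O(d/|n|)$. In particular, $|p_n|\leq C\sqrt R/|n|$. In the notation of Section~\ref{sec:lower},
\[
\big(\ee(n/d)-1\big)\sum_{l=l_0}^{l_1-1}\ee(f_n(l))=P(n)+\sum_{l=l_0+1}^{l_1-1}\Big(\frac{a_{l-1}}{a_l}-1\Big)\ee(f_n(l)),
\]
where $P(n)=a_{l_1-1}\ee(l_1n/d)-a_{l_0}\ee(l_0n/d)$. The coefficients $a_{l-1}/a_l-1$ have maximum and total variation $\mathcal O(\delta/d)$. By partial summation, the last sum is $\mathcal O(\delta/|n|)$. Hence
\[
p_n=\frac{\sqrt R\,P(n)}{d\,(\ee(n/d)-1)}+\mathcal O\Big(\frac{\sqrt R\,\delta}{n^2}\Big).
\]
If $8D\leq|n|\leq d/2$, this formula applies to both $n$ and $n+jD$, and $|n+jD|\geq5|n|/8$. The numbers $l_0$ and $l_1$ are within $1/2$ of $-B/2$ and $B/2$, respectively, and $BD/(2d)=D/(2R)$ is an integer. Thus $|P(n+jD)-P(n)|\leq C\delta/d$. Also, the function $1/(d(\ee(t/d)-1))$ is $\mathcal O(1/|t|)$ and has derivative $\mathcal O(1/t^2)$ for $0<|t|\leq2d/3$. Subtracting the two formulas proves the last claim.
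\end{proof}

\begin{lemma}\label{lem:time}
If (M2) holds, then Algorithm~\ref{alg} can be implemented with $C(\Gamma,\tau)Kd(T+\log d)\log d$ operations, with failure probability at most $1/d$ on each input.
\end{lemma}

\begin{proof}
Using the FFT, the restriction of $\vec A_\q$ to one block and its adjoint can each be applied in $\mathcal O(K\delta\log d)$ operations. There are $\mathcal O(d/\delta)$ blocks. Step 3a costs $\mathcal O(Kd\log d)$, and $\Sync$ costs $\mathcal O(d)$.

In step 1, (M2) gives $\|\mathbf M_i\|\leq2\Gamma$. For a positive semidefinite matrix of size at most $d$, the power method from a random start finds a Rayleigh quotient of at least $(1-\eta)\lambda_{\max}$ in $\mathcal O(\eta^{-1}\log d)$ steps, except with probability $d^{-2}$ \cite{KW}. We apply this to $\mathbf M_i+2\Gamma\mathbf I$ with $\eta=1/(4\Gamma^2)$.

In step 3b, $\Psi_i$ is convex and $C$-Lipschitz for $\|\cdot\|_\delta$. Let $\Psi^*$ be its minimum. A minimizer has norm at most $\Psi^*/\tau\leq\Psi_i(\mathbf 0)/\tau$, and hence $\Psi_i(\mathbf 0)\leq C\Psi^*/\tau$. For a convex $L$-Lipschitz function on a Euclidean ball of radius $r$, $n$ steps of the projected subgradient method reach the minimum to within $Lr/\sqrt n$ \cite[Theorem 3.2]{bubeck}. Taking $r=\Psi_i(\mathbf 0)/\tau$, we see that $C\tau^{-4}$ steps reach a value of at most $2\Psi^*$.
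\end{proof}

\section{Auxiliary Results from High-Dimensional Probability}\label{app:prob}

We use the following standard facts; see \cite{vershynin} for (P1), \cite{tropp} for (P2), and \cite{PS} for (P3).
\begin{enumerate}
\item[(P1)] A real $L$-Lipschitz function of independent standard complex Gaussians deviates from its mean by more than $tL$ with probability at most $2e^{-t^2}$. A $K\times K$ matrix of such variables has norm at most $C\sqrt K$, except with probability $Ce^{-K}$.
\item[(P2)] (Matrix Bernstein.) Let $\mathbf X_k$ be independent $n\times n$ matrices with $\mathbf 0\preceq\mathbf X_k\preceq b\mathbf I$ and $\|\sum_k\E\mathbf X_k\|\leq\mu$. For $0<t\leq\mu$, we have $\|\sum_k(\mathbf X_k-\E\mathbf X_k)\|\leq t$, except with probability $2n\exp(-t^2/(3b\mu))$.
\item[(P3)] (Powers--St\o rmer.) For positive semidefinite $\Sigma,\Sigma'$, the quantity $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ is at most the trace norm of $\Sigma-\Sigma'$.
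\end{enumerate}
When applying (P2), we first \emph{truncate} each Gaussian $g$ by setting it to zero if $|g|^2>10\log d$. This leaves $d$ given variables unchanged with probability at least $1-d^{-9}$, and it multiplies the mean of any Hermitian form in them by $1-\mathcal O(d^{-9})$.

Property (M3) rests on the following uniform law of large numbers. Cherapanamjeri and Nelson \cite{CN} proved such a law for scalar functions of randomized Hadamard transforms, with $\mathcal O(\log^5d)$ blocks at fixed accuracy. We follow their idea of revealing coordinates in decreasing order of size. Our covariances vary from pixel to pixel, and we control them by Maurey's empirical method.

\begin{theorem}\label{thm:ulln}
Let $K,L,n_0\leq d$ and $R\geq1$. Let $\mathbf U^0,\dots,\mathbf U^3\in\C^{L\times n_0}$ have entries of modulus at most one and operator norms at most $\sqrt{RL}$. Let $(g_{kn})$ be a $K\times n_0$ array of independent standard complex Gaussians. For $\Theta\in\C^{n_0\times2}$ with rows $\Theta_n$, put
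\[
\eta_{\ell n}=(U^0_{\ell n},\dots,U^3_{\ell n})\otimes\Theta_n\in\C^8,\qquad\xi_{k\ell}=\sum_ng_{kn}\eta_{\ell n}.
\]
If $\phi:\C^8\to\mathbb R$ is $1$-Lipschitz, $\eps\in(0,1)$, and $K\geq C\eps^{-6}R\log^2d$, then with probability at least $1-d^{-3}$,
\[
\sup_{\|\Theta\|_F\leq1}\Big|\frac1{KL}\sum_{k,\ell}\big(\phi(\xi_{k\ell})-\E\phi(\xi_{k\ell})\big)\Big|\leq\eps.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Discretizing and sorting.} Note that $d\geq K$ is large. Except with probability $d^{-4}$, all $|g_{kn}|\leq d$. Rounding the real and imaginary parts of $\Theta$ toward zero to multiples of $d^{-3}$ then changes the expression by at most $C/d\leq\eps/2$. We may thus assume that $\Theta$ lies on this grid. Each pair $(n,\Theta_n)$ then has fewer than $d^{17}$ possible values.

Rank the rows by decreasing norm, starting from rank one. For $0\leq j\leq\log_2n_0$, let $\mathcal S_j$ contain the indices with rank in $[2^j,2^{j+1})$, and let $\omega_j$ be the largest row norm in $\mathcal S_j$. Every row in $\mathcal S_{j-1}$ has norm at least $\omega_j$, so
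\begin{equation}\label{eq:levels}
\sum_j2^j\omega_j^2\leq3.
\end{equation}
Let $\xi^j$ be the part of $\xi$ coming from $\mathcal S_0\cup\dots\cup\mathcal S_j$, with $\xi^{-1}=0$. Let $\Delta^j_\ell=\sum_{n\in\mathcal S_j}\eta_{\ell n}\eta_{\ell n}^*$ and $\Sigma^j_\ell=\sum_{j'>j}\Delta_\ell^{j'}$. For a family $\Sigma=(\Sigma_\ell)$ of positive semidefinite $8\times8$ matrices, define
\[
\Phi(\xi,\Sigma)=\frac1{KL}\sum_{k,\ell}\E_\zeta\,\phi\big(\xi_{k\ell}+\Sigma_\ell^{1/2}\zeta\big),
\]
where $\zeta$ is a standard Gaussian vector in $\C^8$. The centered average in the theorem equals the telescoping sum
\begin{equation}\label{eq:tele}
\sum_j\Big(\Phi(\xi^j,\Sigma^j)-\Phi(\xi^{j-1},\Sigma^j+\Delta^j)\Big).
\end{equation}

\emph{Step 2: Approximating the covariances.} Give such families the Euclidean norm $\|\Sigma\|_{\rm av}^2=L^{-1}\sum_\ell\|\Sigma_\ell\|_F^2$. By (P3),
\[
|\Phi(\xi,\Sigma)-\Phi(\xi,\Sigma')|\leq C\|\Sigma-\Sigma'\|_{\rm av}^{1/2}\qquad\text{for every }\xi.
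\]
The family $\Sigma^j$ is a convex combination of zero and the families $(\eta_{\ell n}\eta_{\ell n}^*/\|\Theta_n\|_2^2)_\ell$ with $\Theta_n\neq0$, each of which has norm at most four. Fix an integer $M\geq1$. The average of $M2^j$ independent draws from this convex combination has mean squared distance at most $16/(M2^j)$ from $\Sigma^j$. Hence some such average $\widetilde\Sigma^j$ satisfies $\|\widetilde\Sigma^j-\Sigma^j\|_{\rm av}\leq4(M2^j)^{-1/2}$. Replacing $\Sigma^j$ by $\widetilde\Sigma^j$ in both parts of the $j^{\rm th}$ term of \eqref{eq:tele}, for every $j$, changes the sum by at most $C\sum_j(M2^j)^{-1/4}\leq CM^{-1/4}$.

\emph{Step 3: A union bound at each level.} As a function of $(g_{kn})$, the modified $j^{\rm th}$ term is determined by the ranked pairs $(n,\Theta_n)$ in $\mathcal S_0\cup\dots\cup\mathcal S_j$ and by the $M2^j$ draws which define $\widetilde\Sigma^j$. There are at most $d^{51M2^j}$ possibilities. Fix one, and condition on the $g_{kn}$ with $n\notin\mathcal S_j$. The term then has mean zero, because $\xi^j_{k\ell}-\xi^{j-1}_{k\ell}$ is a circularly symmetric Gaussian vector with covariance $\Delta_\ell^j$. Its Lipschitz constant in the remaining variables is at most
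\[
(KL)^{-1/2}\cdot2\sqrt{RL}\,\omega_j=2\omega_j\sqrt{R/K}.
\]
Apply (P1) with $t^2=60M2^j\log d$. Except with probability $\sum_j2d^{-9M2^j}\leq d^{-4}$, every modified term at every level $j$ has modulus at most $C\omega_j\sqrt{M2^jR\log d/K}$. By \eqref{eq:levels} and the Cauchy--Schwarz inequality, $\sum_j2^{j/2}\omega_j\leq C\sqrt{\log d}$. Thus \eqref{eq:tele} has modulus at most
\[
CM^{-1/4}+C\sqrt{MR\log^2d/K}.
\]
Choosing $M$ to be a large multiple of $\eps^{-4}$ completes the proof.
\end{proof}

\begin{proof}[The Proof of Lemma~\ref{lem:mask}]
If $I$ is an interval of length at most $K+40\delta$, then the indices $n+k$ with $n\in I$ and $k\in\K$ are distinct. On such an interval, the shifts of $\m$ therefore act as $K$ independent masks. This applies in particular to each $U_i$.

(M1) By (P1), the matrices belonging to the $d$ intervals of length $K$ all have norm at most $C\sqrt K$, except with probability $Cde^{-K}$. Split a general interval into $\lceil|I|/K\rceil$ pieces of length at most $K$. The squared norm of its matrix is at most the sum of the squared norms for the pieces.

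(M2) Let $\mathbf U=(f_{\ell+jD-n})_{\ell\in W_i,\,n\in U_i}$. This is a submatrix of a circulant matrix, so Lemma~\ref{lem:psf} gives $\|\mathbf U\|\leq\|\widehat\f\|_\infty\leq C\sqrt R$. Its columns have norm at most $C$. Let $\mathbf D_k={\rm diag}(m_{n+k})_{n\in U_i}$ and $\mathbf X_k=\mathbf D_k^*\mathbf U^*\mathbf U\mathbf D_k$. The quantity in (M2) equals $(K|W_i|)^{-1}\sum_k\h^*\mathbf X_k\h$. The mean of $\mathbf X_k$ is the diagonal of $\mathbf U^*\mathbf U$, and after truncation $\|\mathbf X_k\|\leq CR\log d$. Applying (P2) with $\mu=CK$ and $t=\eps^2K/8$ proves (M2) for the given $i$, $j$, and $\f$, except with probability $2d\exp(-c\eps^4K/(R\log d))+d^{-9}\leq d^{-3}$.

(M3) Apply Theorem~\ref{thm:ulln} with $L=|W_i|$, $\mathbf U^j=\sqrt\delta\,(q_{\ell+jD-n})_{\ell\in W_i,\,n\in U_i}$, and $\Theta=(\z_{U_i},\h_{U_i})/(9\sqrt\delta)$. By Lemma~\ref{lem:psf}, its hypotheses hold with $CR$ in place of $R$. We rescale each test function by its Lipschitz constant, and decrease $\eps$ accordingly.

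There are at most $12Q\leq12d$ applications of the last two arguments, so a union bound completes the proof.
\end{proof}

Our last lemma was used in the proof of Theorem~\ref{thm:lower}. It requires no separation of the shifts.

\begin{lemma}\label{lem:edge}
If $\m$ is Gaussian and $K\leq cd/\log^2d$ for a small absolute constant $c$, then $\mathbf H\mathbf H^*\succeq(d/2)\mathbf I$ with probability at least $1-C/d$.
\end{lemma}

\begin{proof}
The variables $g_a=\widehat m_a/\sqrt d$ are independent standard complex Gaussians. Writing $\x$ in the orthonormal Fourier basis gives
\[
\mathbf H\mathbf H^*=\sum_{a\in[d]_0}\boldsymbol\zeta_a\boldsymbol\zeta_a^*,\qquad\boldsymbol\zeta_a=\big(g_{l-a}\,\ee((l-a)k/d)\big)_{l\in\mathcal E,\,k\in\K},
\]
and hence $\E\mathbf H\mathbf H^*=d\mathbf I$. For $a\neq a'$, the vectors $\boldsymbol\zeta_a$ and $\boldsymbol\zeta_{a'}$ share a variable only if $a-a'\equiv\pm B$ modulo $d$. This dependency graph has degree at most two, so $[d]_0$ splits into three classes within each of which the vectors are independent. After truncation, $\|\boldsymbol\zeta_a\|_2^2\leq20K\log d$. Apply (P2) to each class with $\mu=d$ and $t=d/8$. The total deviation is at most $3d/8+\mathcal O(d^{-8})\leq d/2$, except with probability $12K\exp(-d/(CK\log d))+d^{-9}\leq C/d$.
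\end{proof}

\end{document}
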